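# Bounding the Probability of the Union of Events by Lifting the Partially Aggregated Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, for $n$ events, the probabilities of all intersections of at most $m$ of them are known. Prékopa, Vizvári, Regős and Gao bounded the probability of the union by a partially aggregated linear program, and by graph structures that generalize Hunter's spanning tree. We study a lifted form of their program, which has polynomial size for each fixed level $d\ge m$. Its bounds are at least as good as those of the original program, and as every linear bound in the given probabilities whose graph has treewidth at most $d-2$. The best graph does not have to be found. For $d\ge4$ this covers their bound based on a heaviest Hamiltonian circuit and, if $m\ge3$, the best t-cherry tree bound. For multitrees of arbitrary treewidth and fixed $m$, the program achieves a fraction $1-O(d^{-2})$ of the best improvement on Boole's inequality. A fraction arbitrarily close to 1 is also achieved for generalized Hunter bounds on graphs with a fixed excluded minor. For $m=2$ we construct examples in which level 14 is exact, while the programs of Boros and Lee, with all quadratic inequalities in up to $n/6$ variables, err by a factor proportional to $n$.

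## 1 Introduction

Reliability analysis, simultaneous inference and stochastic programming all lead to the probability $P=P(A_1\cup\dots\cup A_n)$. Inclusion-exclusion expresses it through the probabilities of all intersections, but usually only those of low order can be calculated.

Let $V=\{1,\dots,n\}$ and $m\ge 2$. We assume that the values $p_I=P(\bigcap_{i\in I}A_i)$, $|I|\le m$, of an actual system of events are given. We put $p_\emptyset=1$ and $S_k=\sum_{|I|=k}p_I$. The sharp bounds for $P$ are the optimum values of the Boolean problem (see Hailperin (1965)):

$$\min(\max)\sum_{J\ne\emptyset}\xi_J\quad\text{subject to}\quad\sum_{I\subseteq J\subseteq V}\xi_J=p_I\ \ (|I|\le m),\qquad \xi\ge0. \tag{1}$$

It has $2^n$ variables. Kaski, Mannila and Mohapatra (2026) proved that the sharp bounds are NP-hard to compute already from a family of single and pair probabilities.

We write dual solutions as multilinear polynomials on $\{0,1\}^V$. Put $x_I=\prod_{i\in I}x_i$ and $\nu=\sum_i x_i$. For $q=\sum_{|I|\le m}y_Ix_I$, let $\langle q\rangle=\sum_I y_Ip_I$.

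- We call $q$ an *upper polynomial* if $q(0)\ge0$ and $q(x)\ge1$ for $x\neq0$. Then $P\le\langle q\rangle$.
- We call $q$ a *lower polynomial* if $q(0)\le0$ and $q(x)\le1$ for $x\ne0$. Then $P\ge\langle q\rangle$.

Every universally valid linear bound in the given probabilities has one of these forms. The *graph* of a polynomial joins two variables if they occur in a common monomial. The *treewidth* of the polynomial is the treewidth of this graph. The *saving* of an upper bound $B$ is $S_1-B$, its improvement on Boole's inequality $P\le S_1$.

Prékopa, Vizvári, Regős and Gao (2001), see also Prékopa and Gao (2005), replaced (1) by the partially aggregated problem

$$\min(\max)\sum_{i,j=1}^n\eta_{ij}\quad\text{subject to}\quad\sum_{j=1}^n\binom jk\eta_{ij}=\frac1k\sum_{I\ni i,\ |I|=k}p_I\ \ (i\in V,\ 1\le k\le m),\qquad\eta\ge0. \tag{2}$$

They also considered the generalized Hunter bounds

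$$P\le S_1-\sum_{i<l}w_{il}p_{il},\qquad\text{where}\quad\sum_{i,l\in S,\ i<l}w_{il}\le|S|-1\ \text{ for all nonempty }S\subseteq V. \tag{3}$$

A spanning tree with unit weights gives the bound of Hunter (1976). Their new choices of $w$ are supported on $K_{2,n-2}$ with one extra edge, on a 1-tree with a chord, and on a Hamiltonian circuit with a chord. The last choice leads to a travelling salesman problem.

Later work followed two lines. In the first, (2) was tightened by Qiu, Ahmed and Dey (2016), by Yang, Alajaji and Takahara (2016, 2019), and by Boros and Lee (2026). Boros, Scozzari, Tardella and Veneziani (2014) obtained polynomially computable bounds by restricting the dual of (1).

The second line uses richer structures. It includes cherry trees (Bukszár and Prékopa (2001)), multitrees (Bukszár (2001)) and chordal graphs (Dohmen (2002, 2013)), along with the earlier hypertrees of Tomescu (1986). Here the difficulty is to select the best structure; see Scozzari and Tardella (2018) for the complexity of this task.

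We show that one linear program of the first kind can replace this selection. For fixed $d\ge m$ it gives bounds $L_d\le P\le U_d$ in polynomial time. They are at least as good as those of (2), and they have the following properties.

1. $U_d\le\langle q\rangle$ for every upper polynomial of treewidth at most $d-2$, and $L_d\ge\langle q\rangle$ for every lower polynomial of treewidth at most $d-1$ (Theorem 3.2).
2. For fixed $m$, the saving of $U_d$ is at least $1-O(d^{-2})$ times that of the best multitree bound of order $m$, whatever its treewidth (Theorem 4.1). Theorem 4.2 is a counterpart for lower bounds.
3. For every graph $F$ and every $\varepsilon>0$, some fixed level achieves a fraction $1-\varepsilon$ of the saving of every bound (3) whose graph has no $F$-minor (Theorem 5.1).
4. For $m=2$, level 14 can be better than the programs of Boros and Lee by a factor proportional to $n$, even if they use all quadratic inequalities in up to $n/6$ variables (Theorem 6.1).

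We know of no earlier polynomially computable bound with these guarantees. The lifting itself is the standard construction of Sherali and Adams (1990), applied to each value of $\nu$, and its variables of order at most two are those of Yang, Alajaji and Takahara (2019). Our contribution is the analysis. Other borrowed ideas are credited where they are used.

Section 2 defines the program. Sections 3, 4 and 5 compare it with the three families of bounds, Section 6 contains the examples, and Section 7 the conclusions.

## 2 Connection Between the Lifted and the Partially Aggregated Problems

Fix $d\ge m$. For $|I|\le d$ and $1\le j\le n$, the variable $z_{I,j}$ stands for the probability that exactly $j$ events occur, among them all $A_i$, $i\in I$. Write $z_j=z_{\emptyset,j}$. For a polynomial $g=\sum_I g_Ix_I$ of degree at most $d$, put
$$E_j[g]=\sum_I g_Iz_{I,j}.$$
Products are always reduced by $x_i^2=x_i$. The *lifted problem of level $d$* is

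$$\begin{aligned}
\min(\max)\quad & Z=\textstyle\sum_j z_j\\
\text{subject to}\quad &\textstyle\sum_j z_{I,j}=p_I, && 1\le|I|\le m,\\
&E_j[(\nu-j)x_I]=0, && |I|<d,\ \text{all } j,\\
&E_j\big[x_I\textstyle\prod_{l\in J}(1-x_l)\big]\ge0, && I\cap J=\emptyset,\ |I|+|J|\le d,\ \text{all } j,\\
&Z\le1.
\end{aligned}\tag{4}$$

Let $L_d$ and $U_d$ be its minimum and maximum. For fixed $d$ it has $O(n^{d+1})$ variables and constraints, so for rational data it is solvable in polynomial time. The true probabilities are feasible, hence
$$L_d\le L_{d+1}\le P\le U_{d+1}\le U_d .$$

Call a function on $\{0,1\}^V$ *$k$-local* if it is a sum of nonnegative functions, each depending on at most $k$ variables. Every feasible solution of (4) satisfies

$$E_j[g]\ge0\qquad\text{if } g \text{ is } d\text{-local}, \tag{5}$$
$$E_j[\varphi(\nu)g]=\varphi(j)E_j[g]\qquad\text{if }\deg\varphi+\deg g\le d, \tag{6}$$
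$$\sum_jE_j[q]=\langle q\rangle-q(0)(1-Z)\qquad\text{if }\deg q\le m. \tag{7}$$

Here $\varphi$ is a polynomial in one variable. For (5), expand each summand into indicators of subcubes. For (6), apply the second group of constraints repeatedly. Relation (7) restates the first group. In particular, $\sum_j jz_j=S_1$.

**Lemma 2.1** *If $j\le d$ and $\deg g\le d$, then $E_j[g]=\sum_{|K|=j}z_{K,j}\,g(\mathbf 1_K)$, where $\mathbf 1_K$ is the incidence vector of $K$.*

**Proof** It suffices to take $g=x_I$. If $|I|\le j$, apply (6) to the identity
$$\sum_{K\supseteq I,\ |K|=j}x_K=x_I\binom{\nu-|I|}{j-|I|}.$$
If $|I|>j$, choose $K\subset I$ with $|K|=j$. The function $x_K(\nu-j)-x_I=\sum_{i\notin K}x_{K\cup\{i\}}-x_I$ is $d$-local. By (5) and (6) we get $z_{I,j}\le0$, so $z_{I,j}=0$. □

For $r\ge2$, let $Q_r$ be problem (4) with $m=d=2$, together with the constraints $E_j[g]\ge0$ for all nonnegative quadratic polynomials $g$ in at most $r$ variables. Apart from the constraint $Z\le1$, these are the programs of Boros and Lee (2026) with inequalities in up to $r$ variables. They identify $Q_3$ with the program of Yang, Alajaji and Takahara (2019).

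**Theorem 2.2** *The bounds $L_d$ and $U_d$ are at least as good as those of problem (2), and as those of $Q_r$ for every $r\le d$.*

**Proof** Let $z$ be feasible in (4). By (5), its restriction to $|I|\le2$ is feasible in $Q_r$. Next put $\eta_{ij}=z_{\{i\},j}/j$. Since $\sum_{I\ni i,\,|I|=k}x_I=x_i\binom{\nu-1}{k-1}$, relations (6) and (7) give
$$\sum_{I\ni i,\ |I|=k}p_I=\sum_j\binom{j-1}{k-1}z_{\{i\},j}=k\sum_j\binom jk\eta_{ij}.$$
Thus $\eta$ is feasible in (2). Its objective value is $\sum_jE_j[\nu]/j=Z$. □

**Remark.** The second method of Prékopa et al. (2001) divides $V$ into $s$ blocks and uses the joint binomial moments of the block counts $\nu_1,\dots,\nu_s$. To include it for a given subdivision, replace $j$ by a nonzero vector $(j_1,\dots,j_s)$ and impose $E_j[(\nu_t-j_t)x_I]=0$ for each $t$. By the analogue of (6), the $z_j$, together with $1-Z$ at the origin, are feasible in their multivariate problem. Summing over the vectors with a common coordinate sum gives a feasible solution of (4). So this refinement, which has polynomial size for fixed $s$ and $d$, is at least as good as both.

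## 3 Bounds Based on Graphs of Small Treewidth

A graph has treewidth at most $w$ if and only if it is contained in a chordal graph whose cliques have at most $w+1$ vertices. The next lemma is known. It is the dual form of the exactness theorem of Wainwright and Jordan (2004), and we include the short proof.

**Lemma 3.1** *A nonnegative polynomial $g$ of treewidth at most $w$ is $(w+1)$-local. If $g$ is quadratic and $w\le2$, the summands can be chosen quadratic.*

**Proof** Take such a chordal graph $G$ and a vertex $v$ whose neighbours form a clique. Write $g=g_0+x_vg_1$, where $g_0,g_1$ do not involve $x_v$. Then $g_1$ depends only on the neighbours of $v$, of which there are at most $w$. Put
$$g'=\min_{x_v}g=g_0+\min(0,g_1).$$
The function $g-g'$ is nonnegative and depends on at most $w+1$ variables. The function $g'$ is nonnegative and its graph lies in $G-v$, so induction applies. If $w\le2$, then $\min(0,g_1)$ has degree at most two, which gives the last assertion. □

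**Theorem 3.2**

*(a) If $q$ is a lower polynomial of treewidth at most $d-1$, then $L_d\ge\langle q\rangle$.*

*(b) If $q$ is an upper polynomial of treewidth at most $d-2$, then $U_d\le\langle q\rangle$.*

*(c) If $d\ge3$ and $q$ is a quadratic upper polynomial with $y_{il}\le0$ for all $i\ne l$, then $U_d\le\langle q\rangle$.*

**Proof** Let $z$ be feasible in (4). In case (a), $1-q$ is $d$-local by Lemma 3.1, so $E_j[q]\le z_j$. Summing and using (7) with $q(0)\le0$ gives $\langle q\rangle\le Z$.

In cases (b) and (c) we have $\deg q\le d-1$; in (b) this holds because every monomial is a clique of the graph. We claim that
$$E_j[x_r(q-1)]\ge0\qquad\text{for all } r\in V. \tag{8}$$
Summing (8) over $r$ and using (6) gives $E_j[q]\ge z_j$. Then (7) and $q(0)\ge0$ give $Z\le\langle q\rangle$.

In case (b), substitute $x_r=1$ in $q-1$. The result is nonnegative and has treewidth at most $d-2$, so it is $(d-1)$-local. Hence $x_r(q-1)$ is $d$-local, and (8) follows.

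In case (c), put $\zeta=E_j[x_r]$. If $\zeta=0$, all terms of (8) vanish by (5). Otherwise let $\alpha_i=E_j[x_rx_i]/\zeta$. Then $0\le\alpha_i\le1$, $\alpha_r=1$ and $E_j[x_rx_ix_l]\le\zeta\min(\alpha_i,\alpha_l)$. For $0<\tau<1$, let $x^\tau$ be the incidence vector of the nonempty set $\{i:\alpha_i\ge\tau\}$. The signs of the $y_{il}$ give
$$E_j[x_rq]\ge\zeta\int_0^1q(x^\tau)\,d\tau\ge\zeta.\qquad\square$$

Part (c) covers the bound of Boros et al. (2014) that is sharp when the $p_{il}$ are only lower estimates. Parts (a) and (b) give the following.

**Corollary 3.3** *For $d\ge3$, $U_d$ is at most Hunter's bound. For $d\ge4$, it is at most every bound in the three families listed after (3) and, if $m\ge3$, every t-cherry tree bound. For $d\ge m+1$, $L_d$ and $U_d$ are at least as good as Dohmen's bounds for every chordal graph with clique number at most $m$.*

**Proof** The treewidths are at most $1$, $2$ and $m-1$, respectively. □

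**Numerical Example.** Let $n=2s\ge4$. Take an event of probability $\mu$ and split it into halves $A_{2i-1},A_{2i}$ in $s$ conditionally independent ways. Hunter's bound equals $(n+1)\mu/4$. The upper polynomial
$$x_1+x_2+\sum_{i=2}^s(x_{2i-1}+x_{2i}-x_1-x_2)^2$$
has treewidth 3 and value $\mu$. Thus, for $m=2$, we have $U_5=\mu=P$.

## 4 Bounds Based on Orderings of the Events

Let $\prec$ be a linear order on $V$. For each $v$, let $N(v)$ be a set of at most $m-1$ predecessors of $v$. Put

$$q=\sum_vt_v,\qquad t_v=x_v\prod_{u\in N(v)}(1-x_u). \tag{9}$$

This is an upper polynomial, since the first $v$ with $x_v=1$ has $t_v=1$. Bukszár's multitree bounds of order $m$ have this form, and for $m=3$ so do all cherry tree bounds. Their treewidth is unbounded, so Theorem 3.2 does not suffice.

Let $\kappa$ be the largest of $d$ and the products $(k+1)\ell$, where $k,\ell$ are positive integers with
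$$k+(m-1)\ell+m\le d. \tag{10}$$
For fixed $m$ and $d\to\infty$ we have $\kappa\sim d^2/(4(m-1))$.

For a $k$-element set $K$ with first element $v$, put $R_K=\sum_{u\prec v}x_u$. Every $(k+1)$-element set splits uniquely into its first element and the rest. Therefore

$$\sum_{|K|=k}x_K=\binom\nu k,\qquad\sum_{|K|=k}x_KR_K=\binom{\nu}{k+1}. \tag{11}$$

**Theorem 4.1** *For every order and every choice of the sets $N(v)$, the polynomial (9) satisfies*
$$S_1-U_d\ \ge\ \frac{\kappa}{\kappa+1}\,\big(S_1-\langle q\rangle\big).$$

The proof imitates the local search of Aldous (1983), which first samples points and then descends from the best one. Since $E_j$ need not come from a measure, the probabilistic analysis of that search has to be replaced by polynomial identities.

**Proof** We show that every feasible solution of (4) satisfies
$$E_j[q]\ge\Big(1-\frac{j-1}{\kappa}\Big)z_j. \tag{12}$$
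Summation then gives $\langle q\rangle\ge Z-(S_1-Z)/\kappa$, which for $Z=U_d$ is the assertion.

If $j\le d$, then $E_j[q]\ge z_j$ by Lemma 2.1. If $j>d$ and $\kappa=d$, the right-hand side of (12) is nonpositive, while $E_j[q]\ge0$ by (5). It remains to treat $j>d$ and $\kappa=(k+1)\ell$, with $k,\ell$ as in (10).

We claim that for every $k$-element set $K$ the function
$$g_K=x_K\Big(q-1+\frac{R_K}{\ell}\Big)$$
is $d$-local.

Consider the following search, started at the first element $v$ of $K$. At the current vertex $v'$, read $x_u$ for all $u\in N(v')$. If all these values are zero, stop. Otherwise move to the first $u\in N(v')$ with $x_u=1$. Abandon the search as soon as $\ell$ moves have been made.

The search reads at most $(m-1)\ell$ variables. Its possible runs partition $\{0,1\}^V$ into subcubes. Let $\lambda$ be the indicator of one of them.

- If the run stops at $v'$, then $t_{v'}=1$ wherever $\lambda x_K=1$. Hence
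$$\lambda g_K=\lambda x_K\Big(\sum_{u\ne v'}t_u+\frac1\ell\sum_{u\prec v}x_u\Big).$$
- If the run is abandoned, it has visited a set $W$ of $\ell$ distinct predecessors of $v$, all of value 1. Hence
$$\lambda g_K=\lambda x_K\Big(\sum_ut_u+\frac1\ell\sum_{u\prec v,\ u\notin W}x_u\Big).$$

In both cases each summand is nonnegative and depends on at most $k+(m-1)\ell+m\le d$ variables. Summing over the runs proves the claim.

Now sum the inequalities $E_j[g_K]\ge0$ over $K$. By (11) and (6),
$$\binom jk\big(E_j[q]-z_j\big)+\frac1\ell\binom j{k+1}z_j\ge0 .$$
Since $\binom j{k+1}/\binom jk=(j-k)/(k+1)\le(j-1)/(k+1)$, this gives (12). □

For $m=3$, level 4 thus attains at least $4/5$ of the saving of the best cherry tree, and level 22 attains at least $50/51$ of it.

For lower bounds, let $h_v$ be an upper polynomial of degree at most $m-1$ in the variables preceding $v$. Then
$$q=\sum_vx_v(1-h_v) \tag{13}$$
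is a lower polynomial. Indeed, the first $v$ with $x_v=1$ contributes at most 1, and no other $v$ contributes a positive amount.

**Theorem 4.2** *Suppose that every $h_v$ has treewidth at most $w$, and that $k=d-w-2\ge1$. Then, for every order, the polynomial (13) satisfies*
$$S_1-L_d\le\Big(1+\frac1k\Big)\big(S_1-\langle q\rangle\big).$$

**Proof** Let $K$ have $k$ elements, the first of which is $r$. Then
$$x_K(1+R_K-q)=\sum_{v\preceq r}x_Kx_vh_v+\sum_{v\succ r}x_Kx_v(h_v-1).$$
In the second sum we may substitute $x_r=1$ in $h_v-1$, which makes it nonnegative. By Lemma 3.1, the right-hand side is $d$-local. Also $\deg q\le w+2$. So for $j>d$, relations (5), (6) and (11) give
$$E_j[q]\le\Big(1+\frac{j-1}{k+1}\Big)z_j .$$
For $j\le d$ the same inequality follows from Lemma 2.1. Summation gives $\langle q\rangle\le Z+(S_1-Z)/(k+1)$. Take $Z=L_d$. □

If each $h_v$ is Hunter's polynomial of a spanning tree on the predecessors of $v$, we obtain Tomescu's third-order hypertree bounds, with $w=1$. The bound $\sum_{i\in T}p_i-\sum_{i,l\in T,\,i<l}p_{il}$ of Kounias (1968) is covered for every $T\subseteq V$, with $w=0$. To see this, put $T$ first in the order, and take $h_v=\sum_{u\prec v}x_u$ for $v\in T$ and $h_v=1$ otherwise.

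## 5 Upper Bounds Based on Graphs with an Excluded Minor

We now allow arbitrary coefficients on any planar graph and, more generally, on any graph without a given minor $F$. We use two published facts.

**(A)** There is an integer $\delta=\delta(F)\ge1$ such that the vertices of every graph without an $F$-minor can be ordered so that each has at most $\delta$ earlier neighbours (Mader (1967)). For planar graphs one may take $\delta=5$.

**(B)** For every $b\ge2$ there is a number $w=w(F,b)$ such that the vertices of every graph without an $F$-minor can be divided into $b$ classes, the deletion of any one of which leaves treewidth at most $w$ (DeVos et al. (2004)). For planar graphs, the layering of Baker (1994) gives $w=O(b)$.

Deleting the cheapest class is Baker's idea. What is needed in addition is an estimate of its cost that does not depend on the size of the pair coefficients. Put $p_i^*=\max_{l\ne i}p_{il}$.

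**Theorem 5.1** *For every graph $F$ and every $0<\varepsilon\le1$ there is a number $d_0$, independent of $n$, with the following property. Let $d\ge\max(d_0,m)$, and let $q=\sum_i y_ix_i+\sum_{i<l}y_{il}x_ix_l$ be an upper polynomial whose graph has no $F$-minor. Then*
$$U_d\le\langle q\rangle+\varepsilon\sum_iy_ip_i^*. \tag{14}$$
*In particular:*

*(a) If all $y_i=1$, that is, for a bound (3), then $S_1-U_d\ge(S_1-\langle q\rangle)/(1+2\varepsilon)$.*

*(b) If $\gamma>0$ and, for every $i$, the probability that $A_i$ alone occurs is at least $\gamma p_i^*$, then $U_d\le(1+\varepsilon/\gamma)\langle q\rangle$.*

*For planar graphs one may take $d_0=O(1/\varepsilon)$.*

**Proof** Let $H$ be the graph of $q$. Write $Y=\sum_iy_ip_i^*$ and $y_{il}^-=\max(0,-y_{il})$. Note that $y_i\ge1$ for all $i$. We first prove
$$\sum_{i<l}y_{il}^-p_{il}\le2\delta Y. \tag{15}$$

Order the vertices as in (A), and colour $H$ greedily with $\delta+1$ colours. Fix a vertex $i$ and one of the $\delta$ colours different from its own. Let $J$ be the set of later neighbours $l$ of $i$ that have this colour and satisfy $y_{il}<0$.

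The set $J_\tau=\{l\in J:p_{il}>\tau\}$ is independent in $H$. Evaluating $q$ at the incidence vector of $\{i\}\cup J_\tau$ gives
$$\sum_{l\in J_\tau}y^-_{il}\le y_i+\sum_{l\in J_\tau}y_l .$$
Integration over $0\le\tau\le p_i^*$ yields
$$\sum_{l\in J}y_{il}^-p_{il}\le y_ip_i^*+\sum_{l\in J}y_lp_l^*.$$
Sum over all $i$ and all admissible colours. Each vertex appears $\delta$ times as $i$, and at most $\delta$ times as a member of $J$. This proves (15).

Next take $b=\lceil4\delta/\varepsilon\rceil$ and $d_0=\max(3,\,w(F,b)+2)$, and divide $V$ as in (B). An edge meets at most two classes. By (15), there is a class $D$ such that the edges meeting $D$ contribute at most $4\delta Y/b\le\varepsilon Y$ to the left-hand side of (15). Put
$$q_D=q\big|_{x_i=0\ (i\in D)}+\sum_{i\in D}x_i .$$
This is an upper polynomial of treewidth at most $d-2$. Moreover,
$$\langle q_D\rangle-\langle q\rangle=\sum_{i\in D}(1-y_i)p_i-\sum_{\{i,l\}\cap D\ne\emptyset}y_{il}p_{il}\le\varepsilon Y.$$
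Theorem 3.2(b) gives (14).

For (a), take a heaviest spanning tree of the complete graph with weights $p_{il}$. At each vertex $i$ it contains an edge of weight $p_i^*$, since otherwise an exchange would make it heavier. Thus $Y$ is at most twice its weight. By Corollary 3.3, $Y\le2(S_1-U_d)$, and (a) follows from (14).

For (b), note that $q$ is nonnegative everywhere and equals $y_i$ when $A_i$ alone occurs. Hence $\langle q\rangle\ge\gamma Y$. □

## 6 Two Special Problem Classes

In this section $m=2$. We show that one fixed level of (4) can be far better than $Q_r$, even when $r$ grows linearly with $n$.

**Theorem 6.1** *Let $h\ge3$, $t\ge2$, $\theta=1/(t+14)$ and $d\ge14$.*

*(a) There is a system of $10h+t+6$ events with $U_d=P=14\theta$, for which the maximum of $Q_r$ is $1$ for all $r\le2h-1$. Every quadratic upper polynomial that has treewidth at most 2, or has no positive pair coefficient, has value at least $t\theta$ on this system.*

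*(b) There is a system of $10h+t+5$ events with $L_d=P=(t+10)\theta$, for which the minimum of $Q_r$ is at most $12\theta$ for all $r\le2h-1$.*

*Both statements remain true if the semidefinite constraints $E_j[g^2]\ge0$, for all affine $g$, are added to $Q_r$.*

**Proof** We identify events with their indicator variables. The construction uses parity constraints on a graph, an idea of Tseitin (1968).

*Step 1: the core variables.* Take the prism formed by two $h$-cycles whose corresponding vertices are joined by rungs. It is 3-regular and 3-edge-connected, with $2h$ vertices and $3h$ edges. Mark four distinct vertices $v_1,\dots,v_4$.

The $10h+5$ *core variables* are $e,a_1,\dots,a_4$, two variables $u_\alpha,u'_\alpha$ for each edge $\alpha$, and two variables $c_v,c'_v$ for each vertex $v$. Let $s_v$ be the sum of the $u_\alpha$ over the three edges at $v$, increased by $a_i$ if $v=v_i$. Write $|a|=a_1+\dots+a_4$.

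Given 0-1 vectors $a$ and $u$, complete them to a vector $\Phi(a,u)$ by
$$e=1,\qquad u'_\alpha=1-u_\alpha,\qquad c_v=\frac{s_v-1}2,\qquad c'_v=1-c_v .$$
The map $\Phi$ is affine, and its coordinates sum to $5h+1+|a|$. If $s_v$ is odd, then $c_v,c_v'\in\{0,1\}$.

For given $a$ we choose $u$ at random as follows.

- If $|a|$ is even, $u$ is uniform subject to all $s_v$ being odd.
- If $|a|$ is odd, fix an exceptional vertex $v^*$. Then $u$ is uniform subject to $s_{v^*}$ being even and all other $s_v$ being odd.

In both cases the prescribed parities of the sums $\sum_{\alpha\ni v}u_\alpha$ add up to zero modulo 2. The prism is connected, so the admissible vectors $u$ form a coset of its binary cycle space. The orthogonal complement of that space consists of the cuts, and no cut has one or two edges. Hence the $u_\alpha$ are pairwise independent fair bits.

Consequently, the first and second moments of $\Phi(a,u)$ are the same as for fully independent fair bits. They do not depend on $v^*$, and they are polynomials of degree at most two in $a$.

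*Step 2: four measures.* Add variables $b_1,\dots,b_t$, and in case (a) one more variable $f$. Each row of the tables below describes a distribution, taken with the stated weight times $\theta$.

A number in the column $|a|$ means that $a$ is uniform among the vectors with that sum, and that the core is $\Phi(a,u)$. The entry "off" means that all core variables are zero. In the column $b$, the entries 0 and 1 give the common value of all $b_i$. The entry "fair" means independent fair bits, independent of the core, and "single" means a uniformly chosen unit vector.

Table 1: Case (a)

| Measure | Weight | $\lvert a\rvert$ | $b$ | $f$ |
|---|---|---|---|---|
| true | 3 | 0 | 0 | 1 |
| true | 6 | 2 | 0 | 1 |
| true | 1 | 4 | 1 | 0 |
| true | 4 | off | fair | 1 |
| false | 8 | 1 | 0 | 1 |
| false | 1 | 4 | 1 | 1 |
| false | 1 | 4 | 0 | 0 |
| false | 1 | off | 1 | 1 |
| false | 3 | off | 0 | 1 |
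| false | $t$ | off | single | 0 |

Table 2: Case (b)

| Measure | Weight | $\lvert a\rvert$ | $b$ |
|---|---|---|---|
| true | 3 | 0 | 0 |
| true | 6 | 2 | 0 |
| true | 1 | 4 | 1 |
| true | $t$ | off | single |
| false | 8 | 1 | 0 |
| false | 2 | 4 | fair |
| false | 2 | off | fair |

The true measures are supported on 0-1 vectors. With the remaining probability placed at the origin, they define the two systems of events, and the values of $P$ are as stated.

In each case the true and false measures have the same first and second moments. We check this in units of $\theta$.

- On $e=1$, both measures integrate $1,|a|,|a|^2$ to $10,16,40$. By symmetry in $a_1,\dots,a_4$ and Step 1, the moments of the core agree.
- For a core variable $x$, let $\bar x$ be its mean when $|a|=4$. Both measures integrate $b_ix$ to $\bar x$. In case (a), both also integrate $(1-f)x$ to $\bar x$.
- In case (a), both measures integrate $b_i,\ b_ib_l,\ f,\ b_if$ to $3,2,13,2$, where $i\ne l$. In case (b), both integrate $b_i,\ b_ib_l$ to $2,1$.

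*Step 3: the false measures give solutions of $Q_r$.* Let $\mu$ be a false measure. For $|I|\le2$ and $j\ge1$ put
$$z_{I,j}=\int_{\nu=j}x_I\,d\mu .$$
Only the row $|a|=1$ depends on $v^*$, and $\nu$ is a constant integer on that row. By Step 1, neither the $z_{I,j}$ nor the integrals $\int_{\nu=j}x_i^2\,d\mu$ depend on $v^*$.

Given at most $2h-1$ variables, we can choose $v^*$ so that neither $c_{v^*}$ nor $c'_{v^*}$ is among them. These variables then take only the values 0 and 1. Hence $E_j[g]\ge0$ for every nonnegative quadratic $g$ in them.

For the same reason $\int_{\nu=j}x_i^2\,d\mu=z_{\{i\},j}$ for every $i$. So reduction by $x_i^2=x_i$ does not change the integral of a quadratic over $\{\nu=j\}$. This gives $E_j[(\nu-j)x_I]=0$ for $|I|\le1$, and $E_j[g^2]\ge0$ for affine $g$.

By Step 2, $z$ is feasible in $Q_r$. We have $Z=1$ in case (a), and $Z\le12\theta$ in case (b).

Now let $q$ be one of the polynomials named in (a). Then $E_j[q]\ge0$ for all $j$. For treewidth at most 2 this follows from Lemma 3.1. For nonpositive pair coefficients it follows from the threshold argument of Theorem 3.2(c), applied with $\alpha_i=z_{\{i\},j}/z_j$ and $q\ge0$ whenever $z_j>0$. The row "single" gives $E_1[q]\ge t\theta$. By (7), $\langle q\rangle\ge t\theta$.

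*Step 4: level 14 is exact.* Let $z$ be any feasible solution of (4) with $d\ge14$, and put $E=\sum_jE_j$. On quadratics without constant term, $E$ agrees with the true expectation. In particular $E[G]=0$ for
$$G=\sum_v(s_v-e-2c_v)^2 .$$
We have $\sum_v(s_v-e-2c_v)\equiv|a|\pmod 2$. Therefore $G-\chi\ge0$, where $\chi$ is the indicator that $|a|$ is odd.

The polynomial $G-\chi$ has treewidth at most 13. A path decomposition has one bag for each rung, in their natural order. The bag contains $e,a_1,\dots,a_4$, the $c_v$ of the two ends of the rung, the $u_\alpha$ of the five edges at these ends, and the $u_\alpha$ of the two edges joining the last rung to the first. Lemma 3.1 and (5) now give $E[\chi]=0$.

On functions of any fixed set of at most 14 variables, $E$ is integration against a nonnegative measure. "Almost everywhere" below refers to these measures.

For even $|a|$, the quadratic $|a|(|a|-2)/8$ equals $\pi=a_1a_2a_3a_4$. Hence $E[\pi]=\theta$. The data give $E[x(1-e)]=0$ for every core variable $x$. They also give $E[b_ie]=E[b_ia_k]=\theta$ for $k=1,\dots,4$. So $b_ie\le\pi$ almost everywhere. The two integrals are equal, and therefore
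$$b_ie=\pi\quad\text{almost everywhere.} \tag{16}$$

In case (a), the same argument applies to $1-f$ in place of $b_i$, and gives $(1-f)e=\pi$ almost everywhere. Hence $E[b_ief]=0$ and
$$E[b_i(1-e)(1-f)]=3\theta-\theta-2\theta=0 .$$
Thus $E[x(1-e)(1-f)]=0$ for every variable $x$. Summing over the variables and using (6), we get $\sum_j jE_j[(1-e)(1-f)]=0$. All terms are nonnegative, so $E[(1-e)(1-f)]=0$. Therefore $Z=E[e+f-ef]=14\theta$.

In case (b), (16) gives $E[b_ib_le]=\theta=E[b_ib_l]$ for $i\neq l$. Thus $E[xx'(1-e)]=0$ for any two distinct variables $x,x'$. Summing over the pairs gives $\sum_j\binom j2E_j[1-e]=0$, so $E_j[1-e]=0$ for $j\ge2$. Consequently
$$E[1-e]=E[\nu(1-e)]=\sum_iE[b_i(1-e)]=t\theta ,$$
and $Z=E[e]+t\theta=(t+10)\theta$. □

With $t=h\ge12$, the theorem covers all $r\le n/6$, and both error factors exceed $n/154$. The same errors occur for problem (2), by Theorem 2.2. In case (b) the error also occurs for the Gallot–Kounias lower bound (see Kounias (1968)), because that bound follows from the semidefinite constraints by the Cauchy–Schwarz inequality.

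**Numerical Example.** Take $h=t=100$. In case (a) there are 1106 events and $U_{14}=P\approx0.123$. The programs $Q_r$, $r\le199$, give the upper bound 1. Hunter's bound and all bounds in the three families listed after (3) exceed $0.877$. In case (b), $L_{14}=P\approx0.965$, while the same programs give lower bounds below $0.106$. These values come from the theorem, not from a numerical solution of (4).

## 7 Conclusions

Intersections of order higher than $m$ are useful as unknowns even though their probabilities are not given. Adding them to the partially aggregated problem gives, at each fixed level $d$, one polynomial-size program that is at least as good as all linear bounds in the given probabilities of treewidth at most $d-2$. At a sufficiently high fixed level, it also achieves nearly the whole saving of the best multitree bound, and of the best generalized Hunter bound on graphs with a given excluded minor.

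The guarantees of Sections 4 and 5 are approximate, and we have not determined whether the rate $d^{-2}$ in Theorem 4.1 can be improved. We make no general comparison with the Gallot–Kounias bound, with the remaining bounds of Boros et al. (2014), or with the best of all subdivisions into blocks. The size $O(n^{d+1})$ confines computation to low levels, and no attempt was made to reduce the constant 14.
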